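\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Xh}{\hat X}
\newcommand{\Xo}{X^{\mathrm{or}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{An Area Law for Convolutional Regularizers\\ in Full-View Low-Dose CT Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

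\begin{abstract}
Non-local terms are added to learned CT regularizers in the belief that a convolutional regularizer cannot use distant parts of an image. This does not follow from the size of its receptive field, since both the minimization and the Radon transform couple all pixels. We prove a quantitative form of the belief for full-view parallel-beam CT on an $N\times N$ grid with white Gaussian noise. Fix the dose, and take any image distribution of bounded mean square and any data-independent $L$-Lipschitz regularizer of range $R$, convex or not. Once $\ell\gg R\log(NL)+\log^2N$, the global minimizer is asymptotically no more accurate than Bayes estimation from separate scans of $\ell\times\ell$ blocks at a slightly higher dose. For Gaussian images, a bound free of $L$ holds for local equilibria that are Lipschitz in the data. Suppose the image is tiled by white Gaussian textures, each repeated $M$ times in different blocks of this size. Then these global minimizers gain asymptotically nothing from the repetition, while the non-local regularizer of ELDA, with a tuned bandwidth and tiles of logarithmic side, has error $O(1/M)$. The bounds are sharp up to logarithms. With polynomial width and weights, the depth at which the global minimizer of a convolutional regularizer starts to exploit a period $\ell\ge\sqrt N$ is of order $\sqrt\ell$, up to a factor $\sqrt{\log N}$.
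\end{abstract}

\section{Introduction}\label{sec:intro}
Lowering the dose of a computed tomography (CT) scan increases the noise in the sinogram, and prior knowledge of the image has to make up for the loss. A successful approach is to learn a regularizer from data, usually as a convolutional neural network (CNN), and to reconstruct with an algorithm that converges for the resulting variational model \cite{lda,survey}.

Zhang et al.\ \cite{elda} argue that such regularizers are limited because they see only local features. Their Efficient Learned Descent Algorithm (ELDA) adds a non-local term that links similar patches, which gains about one decibel in their ablation study. However, the limitation is not evident. A minimizer is in effect a network of infinite depth, and each of its pixels may depend on every measurement. A nonconvex regularizer can pass information over long distances, and the CT data term is itself non-local. So a wider or better trained CNN regularizer might conceivably do everything that the non-local term does.

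In this work we show that it cannot, and we determine how far it reaches. We consider full-view parallel-beam CT with white Gaussian noise, and regularizers that are chosen before the sinogram is seen. The obstruction is an \emph{area law}: the information that a region of the reconstruction receives from the rest of the image is limited by the perimeter of the region. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove the area law for global minimizers of all Lipschitz local regularizers and all image distributions of bounded mean square (Theorem \ref{thm:global}). No convexity, uniqueness or continuity of the minimizer is assumed. At bounded dose, the rest of the image is worth only a vanishing extra dose to a large block.

\item For Gaussian images we prove a version that does not depend on the size of the weights (Theorem \ref{thm:stable}). It applies whenever the output is Lipschitz in the sinogram and solves a local equilibrium equation. This covers stationary points of CNN regularizers, inexact transposes and plug-and-play fixed points, whatever the solver.

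\item On images with distant repeated Gaussian tiles, we show that local regularizers of limited reach gain asymptotically nothing from the repetition (Corollary \ref{cor:nogain}). The non-local term of ELDA, with a tuned bandwidth and large enough tiles, achieves the error rate of an oracle that knows which tiles agree. This holds for its frozen weights even at low dose, and for its exact weights above a constant dose (Theorems \ref{thm:frozen} and \ref{thm:exact}).

\item We show that both laws are sharp up to logarithms (Theorem \ref{thm:sharp}). On periodic images, a CNN regularizer with $l$ layers reaches no further than order $l$ if the reconstruction is uniformly stable. Its global minimizer, with polynomial width and weights, can reach order $l^2$ and no further than order $l^2\log N$.
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:method} sets up the model. Section \ref{sec:analysis} proves the two area laws, and Section \ref{sec:results} applies them to self-similar images.

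\section{Related Works}\label{sec:related}
The learned descent algorithm \cite{lda}, ELDA \cite{elda} and LAMA-Net \cite{lama} come with guarantees of stationarity for nonconvex learned regularizers. Many other architectures are compared experimentally in \cite{survey}. Plug-and-play methods \cite{pnp} and deep equilibrium models \cite{deq} replace stationarity by a fixed-point equation. The convergence results for these methods do not say how accurate the limit can be.

Non-local modeling goes back to non-local means \cite{nlm} and its variational forms \cite{gilboa}. Its empirical value in combination with CNNs is reported in \cite{cruz,magic}, and graph Laplacian regularization remains an active subject \cite{aleotti}. The risk of particular filters is analyzed in \cite{maleki}. Levin and Nadler \cite{levin} bound denoisers with a finite window by the Bayes error for that window, and Nguyen et al.\ \cite{nguyen} describe feed-forward CNN solvers by a local equivariant Bayes estimator. In those works the \emph{estimator} is local. In ours only the regularizer is local. Decay of influence in solutions of local equations is classical under a bound on the condition number \cite{demko}, but nonsmooth and nonconvex models have no such bound. We know of no earlier risk bound of the present kind for arbitrary local regularizers.

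The term area law comes from statistical physics. For a Gibbs field with finitely many states per site, the Markov property bounds the mutual information across a boundary by the size of the boundary \cite{wolf}. Similar cut arguments bound locally checkable proofs \cite{goos} and graph networks of finite depth \cite{loukas}. Three difficulties are new here. Pixels are real numbers, a minimizer may jump when its boundary values are rounded, and the data term has infinite range.

We borrow several tools. The low rank of long-range interactions is the idea of the multipole method \cite{fmm}. Lemma \ref{lem:near} is a continuous relative of the isolation estimates of smoothed analysis \cite{beier}. Ota \cite{ota} has recently bounded sets of near-maximizers of Gaussian processes and related them to approximate subdifferentials. Lemma \ref{lem:rank} is a nonlinear form of the nullity theorem for inverse matrices \cite{fiedler}. We also use the I-MMSE identity \cite{gsv}, the sawtooth networks of Telgarsky \cite{telgarsky}, and a standard model selection argument \cite{birge}.

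\section{Method}\label{sec:method}
Images are vectors indexed by $\Omega=\{1,\dots,N\}^2$. We put $n=N^2$ and write $|i-j|$ for the maximum-norm distance between pixels. Subscripts denote restrictions of vectors and matrices, with a dot for the full index set. Unmarked norms are Euclidean or operator norms. The letter $C$ denotes absolute constants, and $N$ is always larger than an absolute constant.

A random image $X$ is scanned at dose $s>0$, which gives the sinogram $b=AX+s^{-1/2}w$. Here $w$ is standard Gaussian noise independent of $X$. The reconstruction model is
\begin{equation}\label{eq:model}
\hat x(b)\in\argmin_{x\in\RR^n}\ \{\phi(x):=f(x)+r(x)\},\qquad f(x)=\tfrac12\|Ax-b\|^2 .
\end{equation}
Any Borel selection of minimizers is allowed. For a reconstruction map $\hat x$ we write $\Xh=\hat x(b)$ and $\Risk=n^{-1}\E\|\Xh-X\|^2$.

For CT, $Ax\in L^2([0,\pi)\times\RR)$ is the Radon transform of the function that equals $x_i$ on the unit square $P_i$ centered at $i$. The matrix $H=A^\top A$ then has entries
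\begin{equation}\label{eq:H}
H_{ij}=\int_{P_i}\int_{P_j}\frac{dz\,dz'}{\|z-z'\|}.
\end{equation}
The part of $b$ orthogonal to the range of $A$ is independent noise and can be held fixed. We therefore identify this range with $\RR^n$ and regard $A$ as an invertible matrix. The image $X^0=A^{-1}b$ plays the role of the filtered back-projection.

\subsection{Regularization Term in Model \eqref{eq:model}}
\subsubsection{Local regularizers}
\begin{definition}
A regularizer has range $R\ge1$ if it is a finite sum of terms, each depending only on a set of pixels of diameter at most $R$.
\end{definition}
The terms may differ from place to place. They may depend on $A$, on $s$ and on the law of $X$, but not on $b$.

The main example is the sparsity term $\hat r(x)=\sum_i\|g_i(x)\|$ of \cite{lda,elda}, where
\begin{equation}\label{eq:cnn}
g(x)=\mathbf w_l*\sigma(\mathbf w_{l-1}*\cdots\sigma(\mathbf w_1*x))
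\end{equation}
is a CNN with $3\times3$ kernels, zero padding and no biases. The activation is $\sigma(u)=(u+\delta_0)^2/(4\delta_0)$ for $|u|<\delta_0=10^{-3}$ and $\sigma(u)=u_+$ otherwise. This regularizer has range $2l$. Suppose that the width and all absolute weights are at most $N^a$, with $a\ge1$. Then each convolution has norm at most $9N^{2a}$, so $\hat r$ is Lipschitz with constant $L=N(9N^{2a})^l$, and
\begin{equation}\label{eq:depth}
R\log(NL)\le Ca\,l^2\log N .
\end{equation}

\subsubsection{The non-local regularizer}
Divide $\Omega$ into tiles of side $q$, and let $x_\alpha\in\RR^{q^2}$ be the content of tile $\alpha$. We need only the simplest instance of the regularizer of \cite{elda}, in which $g(x)=\theta x$ and the pixels of a tile are folded into one feature vector. After rescaling the parameters it reads
\begin{equation}\label{eq:nonlocal}
r(x)=\theta\|x\|_1+\lambda\sum_{\alpha<\alpha'}W_{\alpha\alpha'}\|x_\alpha-x_{\alpha'}\|^2 .
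\end{equation}
The \emph{exact} weights are $W_{\alpha\alpha'}=\exp(-\|x_\alpha-x_{\alpha'}\|^2/\delta^2)$. The \emph{frozen} weights, used in the comparisons of \cite{elda}, have $X^0$ in place of $x$. We treat the bandwidth $\delta$ as a tunable constant, whereas the experiments of \cite{elda} set it to a median distance.

\subsection{Stable Equilibria}
A convergent algorithm need not return a global minimizer, so we also consider solutions of first-order equations.
\begin{definition}
A relation $\mathcal G\subset\RR^n\times\RR^n$ has range $R\ge1$ if, for every square $B\subset\Omega$ of side $\ell$, the set $\{(x_B,p_B):(x,p)\in\mathcal G\}$ has Hausdorff dimension at most $(\ell+2R)^2$. For $\Lambda\ge1$, a $\Lambda$-stable equilibrium of range $R$ is a $\Lambda$-Lipschitz map $b\mapsto\hat x(b)$ such that
\[
\big(\hat x(b),\,A^\top(b-A\hat x(b))\big)\in\mathcal G\qquad\text{for all }b,
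\]
for some such relation $\mathcal G$.
\end{definition}
There are two main examples. In both, $B^+$ is the set of pixels within distance $R$ of $B$.

First, let $\mathcal G$ be the graph of the Clarke subdifferential of a regularizer of range $R$ whose terms are finite and weakly convex. This includes $\hat r$ and its smoothings, because $\nabla g$ is Lipschitz. The sum $r_1$ of the terms that involve $B$ is a function on $\RR^{B^+}$, and $(x_B,p_B)$ lies in a projection of the graph of $\partial r_1$. That graph is a Lipschitz image of $\RR^{B^+}$, parametrized through the proximal map. Hence $\mathcal G$ has range $R$.

Second, let $\mathcal G=\{(F_1(z),F_2(z)):z\in\RR^n\}$, where $F_1,F_2$ are locally Lipschitz and each output pixel depends on inputs within distance $R$. Then $(x_B,p_B)$ is a locally Lipschitz function of $z_{B^+}$, so $\mathcal G$ has range $R$. The choice $F_1=\mathrm{id}$ gives the equation $\nabla f+F_2=0$, where $F_2$ may be the inexact gradient of the local term in \cite{elda}. The choice $F_2=(\mathrm{id}-F_1)/\eta$ gives the plug-and-play equation $x=F_1(x-\eta\nabla f(x))$.

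The solver and its initialization are unrestricted, and may contain non-local modules.

\subsection{The Block Benchmark}
Let $\ell$ divide $N$, and partition $\Omega$ into blocks $B$ of side $\ell$. Put
\[
\xi=s^{-1/2}A^\top w,\qquad Y_B=H_{BB}X_B+\xi_B .
\]
Then $Y_B$ is a sufficient statistic for a scan of $B$ alone, with the rest of the object removed. Writing $\mmse(U\mid Y)=\E\|U-\E[U\mid Y]\|^2$, we define
\[
e_\ell(s)=\frac1n\sum_B\mmse(X_B\mid Y_B).
\]
This is the least error attainable when each block is scanned and reconstructed separately at dose $s$. It takes no account of dependence between blocks.

\section{Area Law Analysis}\label{sec:analysis}
From now on we use only two properties of the scanner.

\noindent(A1): $H\succeq I/5$, the entry $H_{ij}$ depends only on $i-j$, and $|H_{ij}|\le4/\max\{1,|i-j|\}$.

\noindent(A2): For every square $B\subset\Omega$ of side $\ell$ and every integer $\nu\ge1$, we can write $H_{BB^c}=H'+H''$ with $\rank H'\le100\ell\nu$ and $\|H''\|\le4\ell\,2^{-\nu}$.

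Summing a row in (A1) gives $\|H\|\le32N$. Both properties hold trivially for denoising, where $H=I$.

\begin{lemma}\label{lem:radon}
The CT matrix \eqref{eq:H} satisfies (A1) and (A2).
\end{lemma}
\begin{proof}
The kernel $1/\|z\|$ has Fourier transform $2\pi/\|\omega\|$. On $[-\pi,\pi]^2$ this is at least $\sqrt2$, and the squared transform of a pixel is at least $(2/\pi)^4$. Parseval's identity gives $H\succeq\sqrt2(2/\pi)^4I\succeq I/5$. The integral of $1/\|z\|$ over a set of unit area is at most $2\sqrt\pi<4$. Also $H_{ij}\le1/(|i-j|-1)$ when $|i-j|\ge2$. This proves (A1).

For (A2), take a Whitney decomposition of the open square covered by $B$. It consists of dyadic squares $Q$ whose distance to the boundary is between $\operatorname{diam}Q$ and $4\operatorname{diam}Q$. A square of side $a$ lies within $8a$ of the boundary, so there are at most $32\ell/a$ squares of that side. Hence at most $64\ell/\nu$ squares have side at least $\nu$. The smaller squares lie in the outer $8\nu$ rings of pixels, and their contribution to $H_{BB^c}$ has rank at most $32\ell\nu$.

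Let $Q$ be one of the larger squares, with center $c$ and diameter $2\varrho$. If $z\in Q$ and $z'$ is outside the block, then $\|z-c\|\le\varrho$ and $\|z'-c\|\ge2\varrho$. In the Legendre expansion of $1/\|z-z'\|$, term $j$ is a homogeneous polynomial of degree $j$ in $z-c$, bounded by $\varrho^j/\|z'-c\|^{j+1}$. The terms with $j<\nu$ form a kernel of rank at most $\nu^2$. The remainder is at most $2\varrho^\nu/\|z'-c\|^{\nu+1}$, whose square has integral at most $4\pi4^{-\nu}$ in $z'$. The total rank is thus at most $96\ell\nu$, and the total remainder has Hilbert--Schmidt norm at most $\sqrt{4\pi}\,\ell\,2^{-\nu}$. Since the pixel indicators are orthonormal, (A2) follows.
\end{proof}

Our plan is to round the few real numbers through which a block interacts with its complement. Rounding turns the minimizer on the block into a near-minimizer, which may be far from the minimizer of the rounded problem. Moreover, the rounded values are selected by the same noise, out of exponentially many possibilities. A bound on the probability of a near-tie is too weak to survive this selection. We bound the expected number of near-minimizers instead.

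\begin{lemma}\label{lem:near}
Let $G$ be continuous on the closed ball $\mathbb B\subset\RR^d$ of radius $D\ge1$ about the origin. Let $Y=Y'+\varsigma W$, where $\varsigma>0$ and $W$ is standard Gaussian and independent of $Y'$. Put $\Delta=\varsigma/(8Dd^{5/2})$ and
\[
\mathcal M(y)=\Big\{u\in\mathbb B:\ G(u)-\langle y,u\rangle\le\min_{v\in\mathbb B}\big(G(v)-\langle y,v\rangle\big)+\Delta\Big\}.
\]
Let $\mathcal N(y)$ be the largest number of points of $\mathcal M(y)$ with mutual distances at least $1$. Then $\E\,\mathcal N(Y)\le e^2$.
\end{lemma}
\begin{proof}
By conditioning on $Y'$ and absorbing it into $G$, we may assume $Y'=0$. The function $\Phi(y)=\max_{u\in\mathbb B}(\langle y,u\rangle-G(u))$ is convex and $D$-Lipschitz. Put $\tau=\varsigma/(2D\sqrt d)$ and $P=\prox_{\tau\Phi}$. Then $P$ is nonexpansive and $\|P(v)-v\|\le\tau D$.

Let $u\in\mathcal M(y)$ and $y'=P(y+\tau u)$. The definitions of $\mathcal M$ and $P$ give
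\[
\Phi(y')\ge\Phi(y)+\langle u,y'-y\rangle-\Delta,\qquad
\Phi(y)\ge\Phi(y')+\big\langle u+(y-y')/\tau,\ y-y'\big\rangle .
\]
Adding them yields $\|y'-y\|\le\sqrt{\tau\Delta}=\tau/(2d)$. So $P$ maps the open ball of radius $\tau/2$ about $y+\tau u$ into the ball of radius $\rho=(1+1/d)\tau/2$ about $y$. For points $u$ at mutual distances at least $1$, the former balls are disjoint. If $v_0$ is the volume of one of them, then
\[
\mathcal N(y)\,v_0\le\operatorname{vol}\{v:\|P(v)-y\|\le\rho\}.
\]
Multiply by the density $\gamma$ of $Y$, integrate, and exchange the integrals. The condition $\|P(v)-y\|\le\rho$ implies $\|y-v\|\le2\tau D=\varsigma/\sqrt d$. Hence
\[
\E\,\mathcal N(Y)\le(1+1/d)^d\int_{\RR^d}\ \sup_{\|y-v\|\le\varsigma/\sqrt d}\gamma(y)\,dv .
\]
For such $y$ we have $\frac d{d+1}\|v\|^2\le\|y\|^2+d\|y-v\|^2\le\|y\|^2+\varsigma^2$. The integral is therefore at most $e^{1/2}(1+1/d)^{d/2}\le e$.
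\end{proof}

The next lemma is the area law in its information form. A block of $\ell^2$ pixels receives a message whose entropy is only linear in $\ell$. We write $\Ent$ for Shannon entropy and put
\[
\kappa=R\log(NL)+\log^2N .
\]

\begin{lemma}\label{lem:message}
Let $r$ be $L$-Lipschitz, $L\ge1$, with range $R\le\ell$, and let $\hat x$ solve \eqref{eq:model}. Suppose that $\E\|X\|^2\le n$, $s\le N$ and $\Risk\le1$. Then for each block $B$ there is a discrete random variable $Z$ with $\Ent(Z\mid Y_B)\le C\ell\kappa$ such that $\Xh_B$ is within distance $1$ of a Borel function of $(Y_B,Z)$.
\end{lemma}
\begin{proof}
Let $S=B^+\setminus B$, so that $|S|\le8R\ell$. Write $r(u,z,0)$ for the value of $r$ at the image that equals $u$ on $B$, $z$ on $S$ and zero elsewhere. Put $\zeta=H_{BB^c}(X-\Xh)_{B^c}$. Then $(A^\top b)_B-H_{BB^c}\Xh_{B^c}=Y_B+\zeta$. By varying only the pixels in $B$, we see that $\Xh_B$ minimizes
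\begin{equation}\label{eq:block}
u\mapsto\tfrac12u^\top H_{BB}u+r(u,\Xh_S,0)-\langle\zeta,u\rangle-\langle Y_B,u\rangle .
\end{equation}
The covariance of $\xi_B$ is at least $I/(5N)$. So the law of $Y_B$ has the form required in Lemma \ref{lem:near}, with $d=\ell^2$ and $\varsigma^2=1/(5N)$. Define the integer $D=\lfloor\|X\|+\|\Xh\|\rfloor+1$, and let $\Delta$ be the corresponding tolerance in that lemma. Then $\E D\le4N$ and $1/\Delta\le CDN^6$.

We now round $\Xh_S$ and $\zeta$, using nets that are fixed for each value of $D$. Recall that a ball of radius $\rho$ in dimension $k$ has an $\epsilon$-net with at most $(1+2\rho/\epsilon)^k$ points. Choose $z$ within $\Delta/(4L)$ of $\Xh_S$. The logarithm of the number of choices is at most $CR\ell\log(NLD)$. Next apply (A2) with $\nu\le C\log(ND)$ large enough that $\|H''\|\le\Delta/(8D^2)$. The vector $H'(X-\Xh)_{B^c}$ lies in a ball of radius $33ND$ in the range of $H'$. Choose $\zeta'$ within $\Delta/(8D)$ of it. Then $\|\zeta-\zeta'\|\le\Delta/(4D)$, and the logarithm of the number of choices is at most $C\ell\log^2(ND)$.

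Put $Z_1=(D,z,\zeta')$. We have $\Ent(D)\le\log(e\,\E D)$, and both $\log$ and $\log^2$ are concave on $[e,\infty)$. Jensen's inequality gives $\Ent(Z_1)\le C\ell\kappa$.

Replacing $(\Xh_S,\zeta)$ by $(z,\zeta')$ changes \eqref{eq:block} by at most $\Delta/2$ on the ball of radius $D$. Hence $\Xh_B\in\mathcal M_{Z_1}(Y_B)$, where the subscript indicates the ball and the rounded function specified by $Z_1$. List points of this compact set greedily, each time taking the lexicographically least point at distance at least $1$ from those already listed. The list is a Borel function of $(Z_1,Y_B)$, and it has at most $\mathcal N_{Z_1}(Y_B)$ entries. Let $Z_2$ be the index of the first entry within distance $1$ of $\Xh_B$, and put $Z=(Z_1,Z_2)$.

It remains to deal with the dependence of $Z_1$ on $Y_B$. Let $\pi$ be the law of $Z_1$. Applying Lemma \ref{lem:near} to each fixed value $j$ of $Z_1$, we get
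\[
\E\log\big(\pi(Z_1)\,\mathcal N_{Z_1}(Y_B)\big)\le\log\E\sum_j\pi(j)\,\mathcal N_j(Y_B)\le2 .
\]
Thus $\Ent(Z_2\mid Z_1,Y_B)\le\E\log\mathcal N_{Z_1}(Y_B)\le\Ent(Z_1)+2$, and so $\Ent(Z\mid Y_B)\le2\Ent(Z_1)+2$.
\end{proof}

A single bit can reduce the Bayes error greatly when the posterior has two distant modes. However, a short message is never worth much more than a small extra dose. This gives a bound for every image distribution.

\begin{theorem}\label{thm:global}
Let $X$ be any random image with $\E\|X\|^2\le n$, and let $0<s\le N$. Let $r$ be $L$-Lipschitz, $L\ge1$, with range $R$. For every $\ell$ dividing $N$ and every $t\in(0,1]$, the global minimizer \eqref{eq:model} satisfies
\[
\Risk\ \ge\ e_\ell(s+t)-C\,\frac{R\log(NL)+\log^2N}{t\,\ell}.
\]
\end{theorem}
\begin{proof}
Since $e_\ell\le1$, we may assume $R\le\ell$ and $\Risk\le1$. Fix a block and take $Z$ from Lemma \ref{lem:message}. Let $Y^u=\sqrt u\,X_B+W'$, where $W'$ is standard Gaussian and independent of everything else. We write $\mathcal I$ for mutual information. For any $T$ such that $(X_B,T)$ is independent of $W'$, the I-MMSE identity \cite{gsv}, applied conditionally on $T$, states that
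\[
\mathcal I(X_B;Y^u\mid T)=\frac12\int_0^u\mmse(X_B\mid T,Y^v)\,dv .
\]
The integrand is nonincreasing in $v$. Using the identity with $T=Y_B$ and with $T=(Y_B,Z)$, we obtain
\begin{align*}
\frac u2\mmse(X_B\mid Y_B,Y^u)&\le\mathcal I(X_B;Y^u\mid Y_B)\le\mathcal I(X_B;Y^u\mid Y_B,Z)+\Ent(Z\mid Y_B)\\
&\le\frac u2\mmse(X_B\mid Y_B,Z)+C\ell\kappa .
\end{align*}
Take $u=t/5$. The pair $(Y_B,Y^u)$ is a Gaussian observation of $X_B$ with precision $sH_{BB}+uI\preceq(s+t)H_{BB}$. Its Bayes error is therefore at least that of a scan of $B$ at dose $s+t$. Also $\mmse(X_B\mid Y_B,Z)\le\E(\|\Xh_B-X_B\|+1)^2$. Summing over the $n/\ell^2$ blocks gives
\[
e_\ell(s+t)\le\big(\sqrt{\Risk}+1/\ell\big)^2+\frac{C\kappa}{t\ell}\le\Risk+\frac3\ell+\frac{C\kappa}{t\ell}.\qedhere
\]
\end{proof}

We turn to stable equilibria, for which rank takes the place of entropy.

\begin{lemma}\label{lem:rank}
Let $\hat x$ be a $\Lambda$-stable equilibrium of range $R$. At a point of differentiability put $J=(\nabla\hat x)A$. For each block $B$, the matrix $J_{BB^c}$ is within $N^{-2}$ of a matrix of rank at most $k=C\ell(R+\log(N\Lambda))$.
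\end{lemma}
\begin{proof}
We may assume $R\le\ell$, since $J_{BB^c}$ has only $\ell^2$ rows. The Lipschitz map
\[
x^0\mapsto\Big(\hat x(Ax^0)_B,\ \big[H(x^0-\hat x(Ax^0))\big]_B\Big)
\]
has an image of dimension at most $\ell^2+8R\ell$. If its derivative has rank $j$ at some point, then by Brouwer's theorem a linear projection of the image contains a $j$-dimensional ball. Hence the matrix with the two block rows
\[
J_{B\cdot}\qquad\text{and}\qquad H_{BB}(I-J)_{B\cdot}+(H'+H'')(I-J)_{B^c\cdot}
\]
has rank at most $\ell^2+8R\ell$. Delete the term with $H'$, multiply the second row by $H_{BB}^{-1}$, and add the first row to it. The result is
\[
\rank\begin{pmatrix}J_{B\cdot}\\ I_{B\cdot}+F\end{pmatrix}\le\ell^2+8R\ell+100\ell\nu,\qquad F=H_{BB}^{-1}H''(I-J)_{B^c\cdot}.
\]
Since $\|J\|\le6\Lambda\sqrt N$, some $\nu\le C\log(N\Lambda)$ makes $2\|F\|(1+\|J\|)\le N^{-2}$. The second row then has rank $\ell^2$, so $J_{B\cdot}$ has rank at most $8R\ell+100\ell\nu$ on the kernel of that row. This kernel consists of the vectors $v$ with $v_B=-(I+F_{BB})^{-1}F_{BB^c}v_{B^c}$. Therefore $J_{BB^c}-J_{BB}(I+F_{BB})^{-1}F_{BB^c}$ has rank at most $k$, and the subtracted term has norm at most $N^{-2}$.
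\end{proof}

\begin{theorem}\label{thm:stable}
Let $X$ be a centered Gaussian image with any covariance, let $s>0$, and put $\beta^2=\E\|b\|^2/n$. For every $\ell$ dividing $N$, every $\Lambda$-stable equilibrium of range $R$ satisfies
\[
\Risk\ \ge\ e_\ell(s)-C\Lambda\beta\sqrt{\frac{R+\log(N\Lambda)}{s\,\ell}} .
\]
\end{theorem}
\begin{proof}
Fix a block and let $U=X_B-\E[X_B\mid Y_B]$. Comparison with the estimator $H_{BB}^{-1}Y_B$ gives $\Cov U\preceq(5/s)I$. Since $\E\langle X_B,U\rangle=\E\|U\|^2$, we have
\begin{equation}\label{eq:dual}
\E\|X_B-\Xh_B\|^2\ge2\E\langle X_B-\Xh_B,U\rangle-\E\|U\|^2=\mmse(X_B\mid Y_B)-2\E\langle\Xh_B,U\rangle .
\end{equation}
Gaussian integration by parts gives $\E\langle\Xh_B,U\rangle=\E\tr\Gamma_B$, where
\[
\Gamma_B=(\nabla\hat x)_{B\cdot}\Cov(b,U)=J_{B\cdot}\Cov(X^0,U).
\]
The vector $X^0_B-H_{BB}^{-1}Y_B=(H^{-1}\xi)_B-H_{BB}^{-1}\xi_B$ is uncorrelated with $X$ and with $\xi_B$, hence with $U$. The vector $Y_B$ is also uncorrelated with $U$. So $\Cov(X^0_B,U)=0$, and $\Gamma_B=J_{BB^c}\Cov(X^0_{B^c},U)$.

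With $\Sigma=\Cov b$ we can write $\Cov(b,U)=\Sigma^{1/2}O_B$, where $\|O_B\|\le\sqrt{5/s}$. It follows that
\[
\sum_B\|\Gamma_B\|_F^2\le\frac5s\big\|(\nabla\hat x)\Sigma^{1/2}\big\|_F^2\le\frac{5\Lambda^2\beta^2n}s,\qquad
\|\Cov(X^0,U)\|_F\le\frac{5\beta N}{\sqrt s}.
\]
By Lemma \ref{lem:rank}, the $\ell^2\times\ell^2$ matrix $\Gamma_B$ is almost surely within $5\beta/(N\sqrt s)$, in Frobenius norm, of a matrix of rank at most $\min\{k,\ell^2\}$. Thus $|\tr\Gamma_B|\le\sqrt k\,\|\Gamma_B\|_F+10\beta/\sqrt s$. The Cauchy--Schwarz inequality now gives
\[
\frac1n\sum_B|\tr\Gamma_B|\le\frac{C\Lambda\beta\sqrt k}{\ell\sqrt s}.
\]
Summing \eqref{eq:dual} over the blocks completes the proof.
\end{proof}

Some condition such as global minimality or stability is necessary. For the pixelwise regularizer $\mu\sum_i\dist(x_i,\epsilon\mathbb Z)$, every point of $\epsilon\mathbb Z^n$ with $\|\nabla f\|_\infty<\mu$ is a local minimizer. When $\mu$ is large, the output of any estimator can thus be rounded to a local minimizer.

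\section{Results on Self-Similar Images}\label{sec:results}
Let $q$ divide $\ell$, and let $\ell$ divide $N$. Label the tiles of side $q$ so that each label occurs exactly $M$ times and never twice in the same block. Let $\V$ be the space of images in which tiles with the same label agree, so that $\dim\V=n/M$. In the \emph{tiled model}, $X\in\V$ and its $n/M$ free pixel values are independent standard Gaussians. The zero image has risk $1$. If there were no repetitions at all, the Bayes error would be
\[
e_*(s)=\frac1n\tr(I+sH)^{-1}\ \ge\ \frac1{1+4s},
\]
where the inequality follows from Jensen's inequality and (A1).

\begin{lemma}\label{lem:inverse}
Let $\mu\ge0$, $G=(\mu I+H)^{-1}$ and $c=(\mu+1/5)^{-1}$. For a square $B$ of side $\ell$, the matrix $G_{B\cdot}-(\mu I+H_{BB})^{-1}I_{B\cdot}$ has nuclear norm at most $Cc\,\ell\log(2\ell)$.
\end{lemma}
\begin{proof}
The matrix has $\ell^2$ rows and norm at most $2c$. It equals $-(\mu I+H_{BB})^{-1}H_{BB^c}G_{B^c\cdot}$. By (A2) and $c\le5$, all but $100\ell\nu$ of its singular values are at most $20c\,\ell\,2^{-\nu}$. Take $\nu=\lceil2\log_2(2\ell)\rceil$.
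\end{proof}

\begin{corollary}\label{cor:nogain}
Consider the tiled model with $0<s\le N$. The following bounds hold even for methods designed with knowledge of the labels.
\begin{enumerate}[label=(\roman*)]
\item For an $L$-Lipschitz regularizer of range $R$, with $L\ge1$, the global minimizer satisfies
\[
\Risk\ge e_*(s)-C\sqrt{\big(R\log(NL)+\log^2N\big)/\ell}.
\]
\item If $M\le\ell$, every $\Lambda$-stable equilibrium of range $R$ satisfies
\[
\Risk\ge e_*(s)-C\Lambda(1+1/s)\sqrt{\big(R+\log(N\Lambda)\big)/\ell}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Each $X_B$ is standard Gaussian, so $e_\ell(s)=n^{-1}\sum_B\tr(I+sH_{BB})^{-1}$. This function is $4$-Lipschitz in $s$. Lemma \ref{lem:inverse} with $\mu=1/s$ gives $e_\ell(s)\ge e_*(s)-C\log(2\ell)/\ell$. Part (i) is trivial if $\kappa>\ell$, and otherwise follows from Theorem \ref{thm:global} with $t=\sqrt{\kappa/\ell}$.

For (ii), note that at most nine copies of a pixel, itself included, lie within distance $\ell$ of it. By (A1), $\beta^2\le36+4M/\ell+1/s$. Now apply Theorem \ref{thm:stable}.
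\end{proof}

For upper bounds we compare with the oracle $\Xo=\argmin_{x\in\V}f(x)$. It satisfies $\|\Xo\|\le\sqrt5\|b\|$. Also $\E\|A(\Xo-X)\|^2=\dim\V/s$, so its risk is at most $5/(sM)$. For $s\ge1/N$ we have $\E\|b\|^2\le33N^3$. Gaussian moment bounds and Markov's inequality then give
\begin{equation}\label{eq:tail}
\E\|b\|^4\le CN^6,\qquad\mathbb P(\|b\|>N^2)\le N^{-13}.
\end{equation}

\begin{lemma}\label{lem:oracle}
Consider the tiled model with $1/N\le s\le N$. Let $r\ge0$ be a continuous regularizer, possibly depending on $b$, with $r(0)\le1$. Suppose that on an event of probability at least $1-N^{-12}$ we have $\|b\|\le N^2$,
\begin{equation}\label{eq:oracle}
r(x)\ge N^3\dist(x,\V)-N^{-3}\ \text{ for all }x,\qquad\text{and}\qquad\min\phi\le f(\Xo)+N^{-3}.
\end{equation}
Then the global minimizer has $\Risk\le6/(sM)$.
\end{lemma}
\begin{proof}
The vector $\nabla f(\Xo)$ is orthogonal to $\V$, and on the event its norm is at most $\|A\|\|b\|\le N^3$. Expanding $f$ about $\Xo$ gives $\phi(x)\ge f(\Xo)+\frac12\|A(x-\Xo)\|^2-N^{-3}$. Hence $\|\Xh-\Xo\|^2\le20N^{-3}$ on the event. Elsewhere, $\phi(\Xh)\le\phi(0)$ gives $\|\Xh-\Xo\|^2\le C(1+\|b\|^2)$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, $\E\|\Xh-\Xo\|^2\le CN^{-3}$. Since $n/(sM)\ge1/N$, the claim follows from the triangle inequality in $L^2$.
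\end{proof}

\subsection{Parameter Study}
Theorem \ref{thm:global} involves the product $R\log L$, while Theorem \ref{thm:stable} involves only $R$. The difference is real, because a nonconvex regularizer can store distant pixels in the low-order digits of a nearby one. Let $\mathbf e=(1,0)$. The \emph{periodic model} is the tiled model with $\V=\{x:x_{i+\ell\mathbf e}=x_i\}$ and $M=N/\ell$.

\begin{theorem}\label{thm:sharp}
Consider the periodic model with $1/N\le s\le N$, and let $\ell=Rm$ with $R,m$ positive integers. Each of the following classes contains a regularizer whose global minimizer has $\Risk\le6/(sM)$:
\begin{enumerate}[label=(\roman*)]
\item convex regularizers of range $\ell$, whose minimizers are $\sqrt5$-stable;
\item $L$-Lipschitz regularizers of range $R$ with $R\log L\le C\ell\log N$;
\item regularizers $\hat r$ given by \eqref{eq:cnn}, with depth at most $C(R+m)$ and with width and weights at most $N^C$.
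\end{enumerate}
\end{theorem}
\begin{proof}
We verify \eqref{eq:oracle} on the event $\|b\|\le N^2$.

(i) The regularizer $N^4\sum_i|x_{i+\ell\mathbf e}-x_i|$, summed over pairs inside $\Omega$, vanishes on $\V$ and is at least $N^3\dist(x,\V)$. For any convex regularizer, monotonicity gives $\|A(\hat x(b)-\hat x(b'))\|\le\|b-b'\|$, and stability follows from (A1).

(ii) Put $h=5N^2$, $Q=N^6$ and $\mu=8hN^5Q^m$, and write $[u]=\dist(u,\mathbb Z)$. Let $u_i$ be $x_i/(8h)$ clipped to the interval from $-1/4$ to $1/4$. Define $r_0=\mu\Upsilon$, where
\begin{equation}\label{eq:digits}
\Upsilon(x)=\sum_i\Big(\big[(Q^m-1)u_i\big]+\big[Qu_i-u_{i+R\mathbf e}\big]+(|x_i|-h)_+\Big).
\end{equation}
The middle term is omitted when $i+R\mathbf e\notin\Omega$. Then $r_0(0)=0$, the range of $r_0$ is $R$, and its Lipschitz constant is at most $N^{Cm}$.

Suppose first that $\Upsilon\le h$. Then $|x_i|\le2h$ for all $i$, so there is no clipping. For $i+\ell\mathbf e\in\Omega$ we have
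\[
u_{i+\ell\mathbf e}-u_i=(Q^m-1)u_i-\sum_{j=0}^{m-1}Q^{m-1-j}\big(Qu_{i+jR\mathbf e}-u_{i+(j+1)R\mathbf e}\big).
\]
The left side has absolute value at most $1/2$, and $[\,\cdot\,]$ is even and subadditive. So $|u_{i+\ell\mathbf e}-u_i|\le Q^m\Upsilon$. Comparing each pixel with its copy in the first period gives $\dist(x,\V)\le8hN^2Q^m\Upsilon$. If $\Upsilon>h$, the same bound follows from $\|x\|\le Nh+\Upsilon$. Hence $r_0\ge N^3\dist(\cdot,\V)$ everywhere.

For the second part of \eqref{eq:oracle}, note that $|\Xo_i|\le h/2$. Let $d_i$ be the integer nearest to $Q\Xo_i/(8h)$, and extend $d$ with period $\ell$ in the direction $\mathbf e$. Set
\[
u_i=\sum_{j\ge0}d_{i+jR\mathbf e}\,Q^{-j-1},\qquad x=8hu .
\]
Since $|d_i|\le Q/8$, we have $|x_i-\Xo_i|\le8h/Q$, and so $|x_i|\le h$. Moreover $Qu_i-u_{i+R\mathbf e}=d_i$, and $(Q^m-1)u_i$ is an integer by periodicity. Thus $x\in\V$ and $r_0(x)=0$. Finally, $f(x)-f(\Xo)=\frac12\|A(x-\Xo)\|^2\le CN^{-5}$.

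(iii) By the estimates in (ii), it suffices to approximate $r_0$ uniformly within $N^{-4}$. We first compute the summand of \eqref{eq:digits} by a ReLU CNN with biases. Clipping takes one layer. So does the function $[\,\cdot\,]$ on arguments of absolute value at most $Q$, with width $O(Q)$. Since $[Q[u]]=[Qu]$, the first term results from $m$ applications of $u\mapsto[Qu]$ to $(1-Q^{-m})u_i$. In $R$ layers we can shift both $u$ and the constant image $1$ by $R\mathbf e$. Because of the zero padding, the shifted constant is the indicator $\chi_i$ of $i+R\mathbf e\in\Omega$. The middle term is then $([Qu_i-u_{i+R\mathbf e}]+\chi_i-1)_+$. This network has depth $O(R+m)$, and its width, weights and biases are at most $N^C$.

Now multiply its input and biases by a number $c$, replace ReLU by $\sigma$, and multiply its output by $\mu/c$. As $|\sigma(u)-u_+|\le1$, the error in each output pixel is at most $N^{C(R+m)}/c$. This is below $N^{-6}$, and $\mu/c\le1$, when $c=N^{C'(R+m)}$ for a suitable integer $C'$. The identity $\sigma(u)-\sigma(-u)=u$ lets us form $cx$ exactly with $O(R+m)$ further layers and weights at most $N$. Likewise, $\sigma(0)=\delta_0/4$ provides a constant channel that can be amplified to $c$ and carried along in place of the biases. The resulting network has the form \eqref{eq:cnn}, with one nonzero output channel, and $|\hat r-r_0|\le N^{-4}$.
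\end{proof}

To summarize, fix $s$, let $\ell\ge\sqrt N$ be a perfect square, and let $M=N/\ell\to\infty$. For CNN regularizers with polynomial width and weights, \eqref{eq:depth} and Corollary \ref{cor:nogain} show that depth $o(\sqrt{\ell/\log N})$ leaves the global minimizer with risk at least $e_*(s)-o(1)$. Depth $C\sqrt\ell$ suffices to make the risk tend to zero. For equilibria with bounded $\Lambda$, range $o(\ell)$ gives no gain whatever the weights, and range $\ell$ suffices.

\subsection{Ablation Study}
We now add the non-local term. It needs only one layer, and its parameters depend neither on the labels nor on the distance between copies. We begin with frozen weights. In this case $\phi$ is strongly convex, so the stationary point sought by ELDA is the unique minimizer.

\begin{theorem}\label{thm:frozen}
There is an absolute constant $C_0$ such that the following holds. Consider the tiled model with $0<s\le N$ and $q\ge C_0(1+1/s)\log N$. There are $\theta,\lambda,\delta>0$, depending only on $H$, $q$ and $s$, for which \eqref{eq:nonlocal} with frozen weights gives $\Risk\le6/(sM)$.
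\end{theorem}
\begin{proof}
Since $q\le N$, we have $s\ge1/N$. By (A1), the number $\tau_0=2\tr(H_{\alpha\alpha}^{-1})/s$ is the same for all tiles $\alpha$. The noise $X^0-X$ has covariance $H^{-1}/s$. For two different tiles, $X^0_\alpha-X^0_{\alpha'}$ is therefore a centered Gaussian vector whose covariance has norm at most $v=2+10/s$. Lemma \ref{lem:inverse}, with $\mu=0$ and squares of side $q$, gives
\[
\Big|\E\|X^0_\alpha-X^0_{\alpha'}\|^2-\tau_0-2q^2\,\mathbf 1\{\text{the labels differ}\}\Big|\le Cq\log(2q)/s .
\]
By \cite[Lemma 1]{laurent}, the squared norm deviates from its mean by more than $2v(q\sqrt y+y)$ with probability at most $2e^{-y}$. Take $y=17\log N$ and $C_0$ large. Then, with probability at least $1-N^{-13}$, all squared distances between tiles of $X^0$ are at most $\tau_0+q^2/2$ for equal labels and at least $\tau_0+3q^2/2$ for different labels.

Choose $T=N^{12}$, $\theta=1/T$, $\delta^2=q^2/(2\log T)$ and $\lambda=\exp((\tau_0+q^2)/\delta^2)$. On this event, $\lambda W_{\alpha\alpha'}\ge T$ for equal labels and $\lambda W_{\alpha\alpha'}\le1/T$ otherwise. If also $\|b\|\le N^2$, then
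\[
r(x)\ge T\dist(x,\V)^2\ge N^3\dist(x,\V)-N^{-3},\qquad r(\Xo)\le\theta N\|\Xo\|+\frac nT\|\Xo\|^2\le N^{-3}.
\]
Lemma \ref{lem:oracle} applies.
\end{proof}

The separation can be complete. Let $N$ be a power of $4$, let $\ell=M=\sqrt N$ and $s=1/\log N$, and let $q$ be the least power of $2$ allowed in Theorem \ref{thm:frozen}. For every CNN regularizer of depth at most $N^{1/5}$ with polynomial width and weights, the global minimizer has risk at least $1-o(1)$. It is asymptotically no better than the zero image. The non-local reconstruction has risk at most $6\log N/\sqrt N$.

Frozen weights depend on the data, which the local regularizers above do not. Our last theorem shows that the separation persists for the exact weights, where $r$ is a fixed function.

\begin{theorem}\label{thm:exact}
Suppose $sD^2\ge2560(q^2+4\log N)$. There are $\theta,\lambda,\delta>0$, depending only on $N$, $s$ and $D$, with the following property. Let $x$ be any image whose tiles take $K$ distinct values, at mutual distances at least $D$. When $x$ is scanned, the global minimizer for \eqref{eq:nonlocal} with exact weights satisfies
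\[
\E\|\Xh-x\|^2\le CKq^2/s .
\]
In particular, $\Risk\le C/(sM)$ in the tiled model if $q^2\ge256\log N$ and $2600\le s\le N$.
\end{theorem}
\begin{proof}
Take $T=\max\{N^3,nD\sqrt s\}$, $\lambda=T^2$, $\delta^2=D^2/(4\log T)$ and $\theta^2=1/(sn)$. The pair penalty $\lambda ue^{-u/\delta^2}$ is at least $Tu$ for $0\le u\le D^2/4$, and at most $D^2/T^2$ for $u\ge D^2$. So the non-local term at $x$ is at most $1/s$.

Put $z=\Xh-x$. For a set $\mathcal J$ of tiles, let $\V_{\mathcal J}$ be the space of images in which two tiles outside $\mathcal J$ agree whenever they agree in $x$. Its dimension is at most $(K+|\mathcal J|)q^2$. Let $\Pi_{\mathcal J}$ be the orthogonal projection onto $A\V_{\mathcal J}$, and define
\[
\Xi=\max_{\mathcal J}\Big(\|\Pi_{\mathcal J}w\|^2-2(K+|\mathcal J|)q^2-4|\mathcal J|\log n\Big).
\]
Since $\E e^{\chi_d^2/4}\le e^{d/2}$, we have $\E e^{\Xi/4}\le\sum_{\mathcal J}n^{-|\mathcal J|}\le e$. Hence $\E\,\Xi\le4$.

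Now take $\mathcal J=\{\alpha:\|z_\alpha\|>D/4\}$, so that $|\mathcal J|\le80\|Az\|^2/D^2$, and put $\rho=\dist(z,\V_{\mathcal J})$. If two tiles outside $\mathcal J$ agree in $x$, then $\|\Xh_\alpha-\Xh_{\alpha'}\|=\|z_\alpha-z_{\alpha'}\|\le D/2$. The non-local term at $\Xh$ is therefore at least $T\rho^2$. We also have $\langle w,Az\rangle\le\|\Pi_{\mathcal J}w\|\|Az\|+\|w\|\|A\|\rho$. The inequality $\phi(\Xh)\le\phi(x)$ thus gives
\[
\frac12\|Az\|^2+T\rho^2\le\frac{\|\Pi_{\mathcal J}w\|\|Az\|+\|w\|\|A\|\rho}{\sqrt s}+\sqrt5\,\theta N\|Az\|+\frac1s .
\]
By Young's inequality,
\[
\frac s4\|Az\|^2\le2\|\Pi_{\mathcal J}w\|^2+\frac{8N\|w\|^2}T+11
\le4Kq^2+2\Xi+4|\mathcal J|(q^2+4\log N)+\frac{8\|w\|^2}n+11 .
\]
By the hypothesis on $D$, the term with $|\mathcal J|$ is at most $s\|Az\|^2/8$. Taking expectations and using (A1) gives $\E\|z\|^2\le40(4Kq^2+27)/s$.

In the tiled model, $Kq^2=n/M$, and we take $D=q$. We have $\mathbb P(\chi^2_{q^2}\le q^2/2)\le e^{-q^2/16}$ by \cite{laurent}, so the separation of the tiles fails with probability at most $N^{-12}$. As in Lemma \ref{lem:oracle}, this event contributes at most $CN^{-3}$ to $\E\|\Xh-X\|^2$.
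\end{proof}

\section{Conclusion}
For global minimizers, and for stable equilibria on Gaussian images, a local regularizer obeys an area law even though the CT data term couples all pixels. The law fixes, up to logarithms, the distance at which a CNN regularizer can exploit repetition, and the non-local term of ELDA is not subject to it. The results are asymptotic and the constants are not optimized. They do not cover sparse views, Poisson noise, the median bandwidth, or unstable stationary points that are not global minimizers.

\end{document}
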